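# How Good Is Modulo Noise? A Sharp Factor of Two for Small Error Rates and an Unbounded Gap for Mean Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kadam et al. privatize a query with finitely many answers by adding optimized noise modulo the number of answers. We ask what is lost by using modulo addition at all, when the modulus and the labels of the answers may also be optimized. The benchmark is the best mechanism that sees the true answer. The neighbor relation is an arbitrary connected graph on the answers, of maximum degree $\Delta$.

If some $(\epsilon,\delta)$-differentially private mechanism has error rate $\rho$ with $\rho+\delta\le 1/4$, then an explicit modulo mechanism with pure budget $2\epsilon$ has error rate at most $3\rho^2$, however many answers there are. The factor 2 cannot be lowered with any countable abelian group, labels, noise or decoder. Under pure privacy, as $\Delta\to\infty$ and $\Delta^2e^{-\epsilon}\to0$, the optimal error rate on the worst graph is asymptotic to $\Delta e^{-\epsilon}$ for unrestricted mechanisms and to $\frac12\Delta^2e^{-\epsilon}$ for modulo noise.

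For mean squared error in the graph distance, no constant factor suffices under pure privacy. On some graphs the root mean squared error can be $O(k/\epsilon)$, while every additive mechanism incurs $\Omega(k^{3/2}/(\epsilon\sqrt{\ln k}))$.

**Keywords:** Differential Privacy; Modulo Addition; Discrete Queries; Error Rate; Lower Bounds

## 1 Introduction

Adding data-independent noise is the simplest way to obtain differential privacy (DP). One distribution serves every database, and privacy is checked by comparing that distribution with a few of its shifts.

Kadam, Scaglione, Ravi, Peisert, Lunghino and Shumavon [1] develop this approach for numerical and categorical queries with $N$ possible answers. They label the answers by residues modulo $N$ and compute the best noise probability mass function (PMF). The result is optimal among noise distributions for those labels.

This leaves open how it compares with other mechanisms. Categories have no arithmetic of their own, so their labels are a design choice, as is the modulus. We allow any labels and any modulus, and compare the best resulting mechanism with the best unrestricted one. We treat the two kinds of distortion considered in [1], error rate (ER) and mean squared error (MSE).

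### 1.1 Literature review

The classical optimality results for additive noise concern queries whose range already has a linear structure. They cover counts [2], scalar queries [3] and linear vector queries [4]. The optimal ER is known on highly symmetric graphs [5] and for consistent counting queries [6]. Beyond counts, no single mechanism is in general optimal for all users [7].

Data-independent and data-dependent noise for scalar queries are compared in [8]. A gap for additive noise in partition selection under Rényi DP appears in [9]. In both works the noise is added to a given statistic.

Steinke [10] asked whether noisy low-sensitivity queries can replace the exponential mechanism. Leeman and Manurangsi [11] nearly achieve this with adaptive Gaussian queries, and Asi et al. [12] prove lower bounds for selection from Gaussian noisy aggregates. Our problem concerns one release of the answer itself, and our lower bounds allow arbitrary labels and noise.

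Several ideas below come from elsewhere.

- Placing noise on the edges of a neighbor graph is used for policy graphs in [13].
- Our decoder and its path-counting analysis are modeled on minimum-weight decoding of the toric code [14].
- The continuity of information quantities under noise with a regular log-density is used in [15].
- The MSE lower bound ends with a reconstruction argument in the spirit of [16]. Its graph is inspired by the use of badly complemented subspaces to obstruct Lipschitz extension [17].

### 1.2 Paper contributions

- **A modulo mechanism for every graph.** Theorem 1 bounds its ER independently of $N$. Doubling the budget matches any mechanism with $\rho+\delta\le1/4$ (Corollary 1). A larger budget, again independent of $N$, reproduces every $\epsilon$-DP mechanism exactly (Corollary 2).
- **A matching converse.** Theorem 2 shows that the factor 2 is optimal, and that the leading constant of Theorem 1 is optimal as $\Delta\to\infty$.
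- **Failure of the usual designs.** On some graphs of degree 18, modulus $N$ and log-concave real noise both need an unbounded pure budget (Proposition 2). A constant budget suffices for our mechanism.
- **An unbounded gap for MSE.** Theorem 3 rules out any analogue of Corollary 1 for MSE under pure DP.

### 1.3 Notation

We write $(y)_+=\max(y,0)$ and use $\mathbf 1_x$ for a standard basis vector. KL denotes relative entropy. The girth of a graph is the length of its shortest cycle.

The geometric law with parameter $\epsilon$ gives $j\in\mathbb Z$ probability proportional to $e^{-\epsilon|j|}$. A variable $\phi$ with this law satisfies

$$\Pr(\phi\ge1)=\frac1{1+e^\epsilon},\qquad \mathbb E\,e^{\epsilon|\phi|/2}=\frac{\tanh(\epsilon/2)}{\tanh(\epsilon/4)}\le2. \tag{1}$$

## 2 Preliminaries

Let $V$ be the set of $N\ge3$ answers. Write $x\sim x'$ if two distinct answers occur on neighboring databases. This relation is symmetric and defines a graph $\Gamma$, which we assume connected. Its distance is $d$ and its maximum degree is $\Delta\ge2$.

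A *mechanism* is a channel $M(\cdot\mid x)$ with input in $V$. Thus it depends on the database only through the answer.

**Definition 1 (Privacy).** $M$ is $(\epsilon,\delta)$-DP if $M(E\mid x)\le e^\epsilon M(E\mid x')+\delta$ for all events $E$ and all $x\sim x'$. It is $(\epsilon,\delta)$-probabilistically DP (PDP) if, for all $x\sim x'$, the outputs $z$ with $M(z\mid x)>e^\epsilon M(z\mid x')$ have probability at most $\delta$ under $x$.

PDP is the notion used in [1], and it implies DP. For $\delta=0$ the two coincide and are called pure $\epsilon$-DP.

**Definition 2 (Additive mechanism).** An additive mechanism consists of a finite or countable abelian group $G$, labels $Q:V\to G$, a PMF $f$ on $G$, and a possibly randomized decoder $D:G\to V$. It releases
$$Z=Q(x)+\eta,\qquad \eta\sim f,$$
and the reported answer is $\hat x=D(Z)$. It is a *modulo mechanism* if $G$ is a finite cyclic group.

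**Definition 3 (Distortion).** The ER is $\rho=\max_x\Pr(\hat x\ne x)$. The MSE is $\max_x\mathbb E\,d(\hat x,x)^2$.

For a counting query, $d(\hat x,x)=|\hat x-x|$, so this is the usual MSE.

### 2.1 Post-processing

Privacy of an additive mechanism always refers to $Z$, before decoding. Without this requirement, every mechanism with finitely many outputs and positive probabilities could be written as noise addition, by adding Gumbel noise to its log-probabilities and taking the largest coordinate.

Call $\mu=Q(x)-Q(x')$ a *shift* when $x\sim x'$. The PDP condition reads $\Pr(f(\eta)>e^\epsilon f(\eta+\mu))\le\delta$ for every shift. Pure DP reads

$$e^{-\epsilon}f(a)\le f(a+\mu)\le e^{\epsilon}f(a)\quad\text{for all }a\in G\text{ and all shifts }\mu. \tag{2}$$

Every mixture of translates of $f$ inherits (2).

### 2.2 The unrestricted benchmark

Throughout, let
$$\lambda=\Delta e^{-\epsilon},\qquad s=\Delta^2e^{-\epsilon}.$$
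The following estimate is standard; compare [5].

**Proposition 1.** Every $(\epsilon,\delta)$-DP mechanism satisfies $\rho\ge\lambda(1-\rho-\delta)$. If $\lambda\le1/3$, some $\epsilon$-DP mechanism has $\rho\le\lambda/(1-\lambda)$.

*Proof.* On an input of degree $\Delta$, each neighbor is reported with probability at least $e^{-\epsilon}(1-\rho-\delta)$. This gives the first claim.

For the second, report $y\neq x$ with probability $e^{-\epsilon d(x,y)}$, and otherwise report $x$. The error is at most $\sum_{\ell\ge1}\lambda^\ell=\lambda/(1-\lambda)\le1/2$. Hence $M(x\mid x)\in[1/2,1]$, and all privacy constraints hold. ∎

## 3 Optimal Additive Noise with Free Labels

### 3.1 A modulo mechanism for every graph

Number the answers $0,\dots,N-1$, and fix an odd integer $b\ge10+4(\Delta+\ln N)$. Work modulo $b^N$, with

$$Q(i)=b^i,\qquad \eta=\sum_{i\sim j,\ i<j}\phi_{ij}\,(b^j-b^i),$$

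where the $\phi_{ij}$ are independent geometric variables with parameter $\epsilon$.

View $\phi$ as an integer flow, with $\phi_{ji}=-\phi_{ij}$. Let $\partial\phi\in\mathbb Z^V$ be its inflow minus its outflow. Then $Z\equiv\sum_i z_ib^i$, where $z=\mathbf 1_x+\partial\phi$.

The decoder reads $z$ from the balanced base-$b$ digits of $Z$. If the digits do not sum to one, it answers arbitrarily. Otherwise it reports a uniformly random minimizer of

$$\operatorname{cost}(y)=\min\{\|\psi\|_1:\ \psi\text{ an integer flow with }\mathbf 1_y+\partial\psi=z\}.$$

Here $\|\psi\|_1$ counts each edge once. Decoding takes $N$ minimum-cost flow computations. For the smallest allowed $b$, a residue has $O(N\log N)$ bits.

On a large graph the noise is almost never zero. However, it creates positive and negative units in nearby pairs, and the true answer is the one positive unit left unpaired.

**Theorem 1.** This modulo mechanism is $\epsilon$-DP. If $s\le1/8$, its ER satisfies
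$$\rho\le\frac12\Big(1+\frac1\Delta\Big)s+8s^2 .$$

*Proof.* See Appendix A. ∎

**Corollary 1.** Suppose some $(\epsilon,\delta)$-DP mechanism on $\Gamma$ has ER $\rho$, with $\rho+\delta\le1/4$. Then a $2\epsilon$-DP modulo mechanism has ER at most $3\rho^2\le\rho$.

*Proof.* Proposition 1 gives $\lambda\le4\rho/3\le1/3$. At budget $2\epsilon$, the parameter $s$ equals $\lambda^2\le1/9$. Theorem 1 then bounds the ER by $(\frac34+\frac89)\lambda^2\le3\rho^2$. ∎

The same construction serves all priors and distortion measures at once, if the budget may also depend on the degree.

**Corollary 2.** For every $\epsilon_0>0$ there is one modulo mechanism, with pure budget $2\epsilon_0+2\ln(8\Delta)$, of which every $\epsilon_0$-DP mechanism on $\Gamma$ with countably many outputs is exactly a post-processing.

*Proof.* See Appendix A. ∎

### 3.2 A matching converse

Consider a path $x\sim u\sim v$. In an abelian group, the element
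$$Q(x)+Q(v)-Q(u)$$
is one shift away from both $Q(x)$ and $Q(v)$. The noise must therefore protect this point, although it need not label any answer. Each answer is an end of about $\Delta^2$ such paths. The proof of the next theorem shows that, when there are no short cycles, the resulting errors add up.

**Theorem 2.** Let $\Gamma$ be $\Delta$-regular with girth $g$, and let an additive mechanism on $\Gamma$ have ER $\rho$.

**(a)** If it is $\epsilon$-DP, then
$$2\rho\ge s\Big(1-\rho-\frac1\Delta-\frac{5e^{2\epsilon}}g\Big)_+^2 .$$

**(b)** Let $\Delta\ge8$, and let $g>4r$ for a positive integer $r$. If the mechanism is $(\epsilon,\delta)$-PDP with $\delta\le1/(16N)$, and $\rho\le1/4$, then
$$\epsilon\ge\frac r{r+2}\,(2\ln\Delta-5).$$

*Proof.* See Appendix B. ∎

Let $\rho_{\rm all}(\Delta,\epsilon)$ be the supremum, over connected graphs of maximum degree $\Delta$, of the optimal ER under $\epsilon$-DP. Define $\rho_{\rm add}(\Delta,\epsilon)$ in the same way for additive mechanisms.

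**Corollary 3.** Let $\Delta\to\infty$.

**(a)** If $\Delta^2e^{-\epsilon}\to0$, then $\rho_{\rm all}\sim\Delta e^{-\epsilon}$ and $\rho_{\rm add}\sim\frac12\Delta^2e^{-\epsilon}$.

**(b)** If $\epsilon=\beta\ln\Delta$ for a fixed $\beta\in(1,2)$, then $\rho_{\rm all}\to0$ and $\rho_{\rm add}\to1$.

Both statements also hold with modulo mechanisms in place of additive ones.

*Proof.* For all $\Delta,g\ge3$ there is a connected $\Delta$-regular graph with girth at least $g$ and at most $\Delta^g$ vertices [18]. Let $g\to\infty$ in Theorem 2(a), and combine the result with Theorem 1 and Proposition 1. ∎

Part (b) shows that the factor 2 in Corollary 1 cannot be replaced by any $C<2$. By Theorem 2(b) and the size bound in [18], this remains true if the additive mechanism is only required to be PDP with $\delta=\Delta^{-c}$, for a suitable $c$ depending on $C$.

### 3.3 Comparison with the usual designs

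Our mechanism uses more residues than answers, and its noise is discrete. The usual alternatives to these two choices both fail.

**Proposition 2.**

**(a)** Let $\Gamma$ have minimum degree at least 3 and girth greater than $2r$, for a positive integer $r$. Every $\epsilon$-DP modulo mechanism whose labels form a bijection $V\to\mathbb Z_N$ has $1-\rho\le e^\epsilon\log_2(r+1)/r$.

**(b)** Let $\Gamma$ be regular, with all nontrivial eigenvalues of its normalized adjacency matrix in $[-\frac12,\frac12]$. Let $Q:V\to\mathbb R^n$ be arbitrary, and let $\eta$ have a log-concave density. If $Q(x)+\eta$ is $\epsilon$-DP and can be decoded with ER at most $1/2$, then $\epsilon=\Omega(\ln N/\ln\ln N)$ as $N\to\infty$.

*Proof.* See Appendix C. ∎

The non-bipartite Ramanujan graphs of degree 18 in [19] have girth tending to infinity and satisfy the hypothesis of (b). On them, Laplace noise and the $K$-norm noise of [4] need an unbounded budget under every encoding. Theorem 1 gives ER below $0.01$ at $\epsilon=10$.

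### 3.4 Mean squared error

**Theorem 3.** There are absolute constants $c_1,c_2>0$ with the following property. For every sufficiently large integer $k$ and every $\epsilon\in(0,1]$, there is a finite connected graph such that:

**(a)** some $\epsilon$-DP mechanism has MSE at most $(c_1k/\epsilon)^2$;

**(b)** if an $\epsilon'$-DP additive mechanism has MSE at most $\alpha^2$, where $\epsilon'\ge\epsilon$ and $\alpha\ge k$, then
$$\epsilon'\alpha\ge c_2\,\frac{k^{3/2}}{\sqrt{\ln k}} .$$

*Proof.* See Appendix D. ∎

At equal budgets, additive noise therefore loses a factor $\Omega(k/\ln k)$ in MSE. To reach the MSE in (a), it needs a budget larger by a factor $\Omega(\sqrt{k/\ln k})$.

## 4 Numerical Results

The table evaluates the proved ER bounds for $\Delta=100$ and $\delta=0$. The middle column of bounds applies to regular graphs of sufficiently large girth. The other two apply to every graph of this maximum degree.

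| $\epsilon$ | Best mechanism (Prop. 1) | Any additive mechanism (Thm. 2) | Our mechanism (Thm. 1) |
|---|---|---|---|
| 7 | $\le 0.101$ | $\ge 0.62$ | bound does not apply |
| 14 | $\le 8.4\times10^{-5}$ | $\ge 4.0\times10^{-3}$ | $\le 4.8\times10^{-3}$ |
| 18 | $\le 1.6\times10^{-6}$ | $\ge 7.4\times10^{-5}$ | $\le 7.8\times10^{-5}$ |

## 5 Conclusions and Future Work

With well-chosen labels, modulo addition reaches any attainable ER of at most $1/4$ using twice the pure budget of an unrestricted mechanism. The factor two is the exact worst case. For MSE, the corresponding factor is unbounded.

Three questions remain open. Our modulus is exponential in $N$, and we do not know whether a polynomial one suffices. Corollary 1 does not cover error rates close to one. Finally, our converses do not cover $\delta$ much larger than $1/N$ for ER, or any $\delta>0$ for MSE.

## Appendix

### A Proofs of Theorem 1 and Corollary 2

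**Privacy.** Adding the shift $b^j-b^i$ to $\eta$ is the same as increasing $\phi_{ij}$ by one. This changes the probability of each flow by a factor of at most $e^{\epsilon}$ in either direction, so (2) holds.

**Reading the digits.** The decoder recovers $z$ whenever all $|z_i|<b/2$. By (1) and Markov's inequality, this fails with probability at most $N2^\Delta e^{-\epsilon(b-2)/4}$. If $s\le1/8$, then $\epsilon>1$, and this probability is at most $e^{-2\epsilon}$. Until the final step we analyze the ideal decoder, which is given $z$.

Say that an oriented edge $(i,j)$ is *loaded* if $\phi_{ij}\ge1$. The edges of a simple oriented path are loaded independently, each with probability $q=1/(1+e^\epsilon)$.

**Lemma 1.** If $y\ne x$ minimizes the cost, there is a simple path from $x$ to $y$ with at least half of its edges loaded. If exactly half of the edges of this path are loaded, then $x$ also minimizes the cost.

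*Proof.* Let $\psi$ attain $\operatorname{cost}(y)$. Then $\partial(\phi-\psi)=\mathbf 1_y-\mathbf 1_x$. So there is a simple path from $x$ to $y$ along which $\phi-\psi\ge1$. Let $\pi$ be the unit flow on this path.

The flow $\psi+\pi$ is feasible for $\operatorname{cost}(x)$. Therefore
$$0\le\|\psi+\pi\|_1-\|\psi\|_1=\#\{\text{path edges with }\psi\ge0\}-\#\{\text{path edges with }\psi<0\}.$$
Every path edge with $\psi\ge0$ is loaded, which proves the first claim. If exactly half of the edges are loaded, the right side is zero, so $\operatorname{cost}(x)\le\operatorname{cost}(y)$. ∎

**Error rate.** Some edge leaving $x$ is loaded with probability at most $\Delta q$. Outside this event, the path in Lemma 1 begins with an unloaded edge, so it has length at least two.

A path of length two must then have its second edge loaded, and $x$ must be a minimizer. In that case the end of the path is chosen with conditional probability at most $1/2$. These paths contribute at most $\Delta(\Delta-1)q/2$.

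For $j\ge2$, a path of length $2j-1$ or $2j$ needs $j$ loaded edges after its first edge. These paths contribute at most
$$\Delta^{2j}q^j\left[\binom{2j-2}{j}+\binom{2j-1}{j}\right]\le4^{j-1}s^j .$$
Indeed, the bracket equals 4 at $j=2$, and each of its terms grows by a factor of at most 4 when $j$ increases by one. The sum over $j\ge2$ is at most $4s^2/(1-4s)\le8s^2$.

Including digit failures, we obtain
$$\rho\le\tfrac12\Delta(\Delta+1)q+8s^2+e^{-2\epsilon}.$$
Since $e^{-\epsilon}-q\ge e^{-2\epsilon}/2$ and $\Delta(\Delta+1)/2\ge3$, replacing $q$ by $e^{-\epsilon}$ absorbs the last term. This proves Theorem 1. ∎

**Proof of Corollary 2.** Take $\epsilon=2\epsilon_0+2\ln(8\Delta)$, and let $K(x,y)=\Pr(\hat x=y\mid x)$. A path of length $\ell$ is at least half loaded with probability at most $2^\ell q^{\ell/2}$. For the ideal decoder, Lemma 1 gives
$$\sum_{y\ne x}K(x,y)e^{\epsilon_0d(x,y)}\le\sum_{\ell\ge1}\big(2\Delta e^{\epsilon_0}\sqrt q\big)^\ell<\frac13 .$$
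For sufficiently large $b$, the left side is below $1/3$ for the actual decoder too. In particular $K(x,x)>2/3$, so $K$ is invertible by diagonal dominance.

Let $M$ be $\epsilon_0$-DP, and put $p_o(x)=M(o\mid x)$. Then $p_o(y)\le e^{\epsilon_0d(x,y)}p_o(x)$. Consequently the map
$$h\longmapsto\Big(\frac{p_o(x)-\sum_{y\neq x}K(x,y)h(y)}{K(x,x)}\Big)_{x\in V}$$
sends the box $0\le h\le\frac32p_o$ into itself. It has a fixed point $h_o\ge0$, which satisfies $Kh_o=p_o$.

Finally, $\sum_oh_o=K^{-1}\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Reporting $o$ with probability $h_o(\hat x)$ therefore reproduces $M$. ∎

### B Proof of Theorem 2

Assume the mechanism is $(\epsilon,\delta)$-PDP, and fix $\gamma>0$. Put
$$f_x(z)=f(z-Q(x)),\qquad S(z)=\sum_xf_x(z),\qquad T=2e^{2\epsilon}/\gamma .$$
Replace $D$ by a deterministic maximum-likelihood decoder. This does not increase the average error, so

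$$\sum_z\sum_{x\ne D(z)}f_x(z)\le N\rho. \tag{3}$$

**Good noise values.** Call $a\in G$ *good for $x$* if
$$D(a+Q(x))=x\quad\text{and}\quad f(a)\ge\gamma\,S(a+Q(x))>0 .$$
Since $\sum_zS(z)=N$, the points with $f_{D(z)}(z)<\gamma S(z)$ contribute at most $\gamma N$ to $\sum_zf_{D(z)}(z)$. Hence $\eta$ is good for a uniformly random $x$ with probability at least $1-\rho-\gamma$.

Let $n_u$ be the number of neighbors of $u$ for which $\eta$ is good. The number of unoriented paths $x\sim u\sim v$, with $x\neq v$, such that $\eta$ is good for both ends is $\sum_u\binom{n_u}2\ge\frac12\sum_u(n_u-1)_+^2$. By regularity and Jensen's inequality, its expectation is at least

$$\tfrac N2\big(\Delta(1-\rho-\gamma)-1\big)_+^2. \tag{4}$$

**Active paths.** For each such unoriented path, fix which end is called $x$. Associate with a noise value $a$ the point
$$z=a+Q(x)+Q(v)-Q(u).$$
Call the path *active at $z$*, with weight $f(a)$, if $a$ is good for both ends and

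$$f_x(z)\ge e^{-\epsilon}f(a),\qquad f_v(z)\ge e^{-\epsilon}f(a),\qquad S(z)\le2e^\epsilon S(a+Q(x)). \tag{5}$$

Let $a\sim f$. Since $f_x(z)=f(a+Q(v)-Q(u))$ and $f_v(z)=f(a+Q(x)-Q(u))$, each of the first two conditions fails with probability at most $\delta$.

For the third, put $\mu=Q(v)-Q(u)$, so that $a+Q(x)=z-\mu$. Privacy gives
$$\sum_z\big(S(z)-e^\epsilon S(z-\mu)\big)_+\le N\delta .$$
Where the third condition fails, $f(a)\le S(z-\mu)\le S(z)-e^\epsilon S(z-\mu)$. So it fails with probability at most $N\delta$.

There are at most $N\Delta^2/2$ paths, and $N+2\le2N$. By (4), the total weight $\Sigma$ of active paths, summed over all $z$, satisfies

$$\Sigma\ge\frac{N\Delta^2}2\Big[\big(1-\rho-\gamma-\tfrac1\Delta\big)_+^2-2N\delta\Big]. \tag{6}$$

**The active paths at one point are sparse.** Fix $z$. Form a multigraph $H_z$ whose vertices are the ends of active paths, with one edge $\{x,v\}$ for each active path.

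Goodness and (5) show that both ends satisfy $f_x(z),f_v(z)\ge S(z)/T>0$. Hence $H_z$ has at most $T$ vertices.

Moreover, one end and the middle of an active path determine its other end. This is because
$$v=D(a+Q(v))=D(z-Q(x)+Q(u)),$$
and symmetrically for $x$. So two different active paths with a common end have different middles.

A cycle of length $j$ in $H_z$ therefore expands to a closed non-backtracking walk of length $2j$ in $\Gamma$. This forces $2j\ge g$.

Let $\kappa$ be the least positive integer such that every $H_z$ is a union of $\kappa$ forests. We obtain two bounds.

- If $g>2T$, then every $H_z$ is a forest, and $\kappa=1$.
- If $g>4r$, then $H_z$ has girth greater than $2r$. A subgraph of minimum degree $j\ge1$ then has at least $(j-1)^r$ vertices. So every subgraph has a vertex of degree at most $1+T^{1/r}$. Deleting such vertices in turn, and placing the edges removed with each vertex in different forests, shows that $\kappa\le1+T^{1/r}$.

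**Charging paths to errors.** Root every tree of each forest, using $D(z)$ as the root if it belongs to the tree. Assign each edge to its child end. In each forest, every vertex receives at most one edge, and $D(z)$ receives none.

By (5), an edge assigned to $y$ has weight at most $e^\epsilon f_y(z)$. Summing over $z$ and using (3) gives $\Sigma\le\kappa e^\epsilon N\rho$. Together with (6),

$$2\kappa\rho\ge s\Big[\big(1-\rho-\gamma-\tfrac1\Delta\big)_+^2-2N\delta\Big]. \tag{7}$$

For (a), take $\delta=0$ and $\gamma=5e^{2\epsilon}/g$. Then $2T<g$, so $\kappa=1$.

For (b), take $\gamma=1/8$. The bracket in (7) is at least $1/8$, and $\kappa\le32e^{2\epsilon/r}$. Thus $\Delta^2e^{-\epsilon}\le128\,e^{2\epsilon/r}$. The claim follows because $\ln128<5$. ∎

### C Proof of Proposition 2

**(a)** Suppose there are $m$ distinct shifts. A ball of radius $r$ contains at least $2^r$ vertices. Their labels differ from the label of the center by sums of at most $r$ shifts, and there are at most $(r+1)^m$ such sums. Hence $m\ge r/\log_2(r+1)$.

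By (2), $me^{-\epsilon}\max f\le1$. Since $|G|=N$, the average success probability of any decoder is at most $\max f$. ∎

**(b)** Let $F=\ln f$. By privacy, the interior of the support is invariant under the shifts. It is convex, so it is also invariant under their linear span.

At a point of differentiability, concavity gives
$$F(a+\mu)-F(a)\le\langle\nabla F(a),\mu\rangle\le F(a)-F(a-\mu).$$
So $|\langle\nabla F,\mu\rangle|\le\epsilon$ for every shift $\mu$.

Let $\mathcal A$ be the normalized adjacency matrix. Put $R=\max(0,\lceil\log_2(16\epsilon)\rceil)$ and $Q_R=\mathcal A^RQ$. Each vector $Q(x)-Q_R(x)$ is an average of sums of $R$ shifts. Therefore

$$f(a+Q(x)-Q(x'))\ge e^{-2\epsilon R}f(a+Q_R(x)-Q_R(x')). \tag{8}$$

The function $u_a(x)=\langle\nabla F(a),Q(x)\rangle$ changes by at most $\epsilon$ along each edge. The spectral assumption bounds its variance by $\epsilon^2$, and that of $\mathcal A^Ru_a$ by $4^{-R}\epsilon^2$.

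For $v$ in the span of the shifts, $\|f(\cdot+v)-f\|_1\le\mathbb E|\langle\nabla F(\eta),v\rangle|$. Thus, for independent uniform $x$ and $x'$,
$$\mathbb E\,\|f(\cdot+Q_R(x)-Q_R(x'))-f\|_1\le2^{1-R}\epsilon\le\tfrac18 .$$
It follows that, with probability at least $3/4$ over $(x,\eta)$, the average over $x'$ of $f(\eta+Q_R(x)-Q_R(x'))$ is at least $f(\eta)/2$.

On this event, (8) gives $f_x(Z)\le2e^{2\epsilon R}S(Z)/N$, in the notation of Appendix B. Since $\int S=N$, the average success probability is at most $\frac14+2e^{2\epsilon R}/N$. Success probability $1/2$ therefore requires $2\epsilon R\ge\ln(N/8)$, which proves the claim. ∎

### D Proof of Theorem 3

**The graph.** Set
$$m=k^7,\qquad \tau=\lceil4\sqrt{k\ln k}\,\rceil,\qquad W=\{-1,1\}^k,\qquad h(y)=\operatorname{sign}(y)(|y|-\tau)_+ .$$
Choose an odd integer $L>68\tau k/\epsilon$. For $t\in\mathbb Z_L^k$, let $\|t\|$ be the sum of the cyclic distances of its coordinates from zero.

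Call a multiset $B$ of at most $m$ elements of $W$ *admissible* if
$$\sum_{w\in B}|h(\langle\theta,w\rangle)|\le k\tau\quad\text{for every }\theta\in W .$$
Submultisets of admissible multisets are admissible.

For fixed $\theta$ and uniform $w$, the sub-Gaussian bound gives
$$\mathbb E\exp\big(\tfrac\tau k|h(\langle\theta,w\rangle)|\big)\le1+2e^{-\tau^2/(2k)}\le1+2k^{-8}.$$
Hence $m$ independent uniform elements of $W$ fail to be admissible with probability at most

$$2^ke^{2/k-\tau^2}\le\frac1{3k}. \tag{9}$$

The main vertices are the pairs $(t,B)$ with $t\in\mathbb Z_L^k$ and $B$ admissible. Connect them as follows.

1. Join $(t,B)$ to $(t',B)$ if $0<\|t-t'\|\le\tau$.
2. Join $(t,B+\{w\})$ to $(t+w,B)$ whenever $B+\{w\}$ is admissible.
3. For $B\ne\emptyset$, join $(t,B)$ to $(t,\emptyset)$ by a new path of length $k$.

The *position* $t(x)$ of the main vertex $(t,B)$, and of every vertex on its path in rule 3, is $t$. We claim that

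$$\frac{\|t(x)-t(x')\|}\tau-2k\le d(x,x')\le\frac{\|t(x)-t(x')\|}\tau+2k+1. \tag{10}$$

The upper bound follows by passing through vertices with $B=\emptyset$.

For the lower bound, lift the positions along a shortest path to $\mathbb Z^k$. Let $\theta\in W$ be a sign vector of the total displacement. Define
$$\Phi(t,B)=\langle\theta,t\rangle+\sum_{w\in B}h(\langle\theta,w\rangle),$$
and interpolate linearly along the paths of rule 3.

The function $\Phi$ changes by at most $\tau$ on every edge. For rule 2 this uses $|h(y)-y|\le\tau$, and for rule 3 it uses admissibility. Also $|\Phi-\langle\theta,t\rangle|\le k\tau$ everywhere. This proves (10).

**Part (a).** Use the exponential mechanism [20]: report $(t',\emptyset)$ with probability proportional to $\exp(-\frac\epsilon2d(x,(t',\emptyset)))$. This is $\epsilon$-DP.

By (10), these probabilities are at most $e^{3k}$ times those of the product law proportional to $\exp(-\epsilon\|t'-t(x)\|/(2\tau))$. The coordinates of that law are symmetrically truncated geometric variables, so the moment bound in (1) applies to each. Therefore
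$$\Pr\big(\|t'-t(x)\|>\tau y\big)\le e^{3k}\,2^k\,e^{-\epsilon y/4}.$$
Integrating this tail and using (10) gives MSE $O(k^2/\epsilon^2)$.

**Part (b).** We may assume $\alpha\le k^2/\epsilon$, since otherwise $\epsilon'\alpha\ge k^2$. Put
$$A=\lceil16\tau\alpha/k\rceil\le17\tau\alpha/k,$$
so that $L>4A$. It suffices to derive a contradiction from

$$\epsilon'\le\frac k{100A}, \tag{11}$$

because the opposite inequality gives $\epsilon'\alpha>k^2/(1700\tau)$.

Write $[B]=B$ if $B$ is admissible, and $[B]=\emptyset$ otherwise. Let $B^\circ$ be obtained by drawing $m-1$ independent uniform elements of $W$ and keeping each with probability $1/2$. Let $p_t$ be the PMF of $Z$ on the random input $(t,[B^\circ])$.

All the $p_t$ have the same support, and each satisfies (2) with $\epsilon'$. For integers $a$, define
$$J(a)=\mathbb E_{t,w}\,\mathrm{KL}(p_t\,\|\,p_{t+aw}),$$
where $t$ and $w$ are independent and uniform.

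*Step 1: $J$ has a large increment.* Let $\hat t$ be the position of the decoded answer, and consider the event $\|\hat t-t\|\le4\tau\alpha$. If $Z\sim p_t$, Markov's inequality and (10) show that it has probability at least $3/4$.

Suppose instead that $Z\sim p_{t+Aw}$, and condition on $t+Aw$ and $\hat t$. Then $w$ is still uniform. Any two values of $w$ for which the event holds differ in at most $4\tau\alpha/A\le k/4$ coordinates. By Hoeffding's inequality, the event has probability at most $e^{-k/8}$.

Data processing now gives $J(A)\ge\frac34\cdot\frac k8-\ln2\ge k/20$. Since $J(0)=0$, (11) yields an $a\in\{1,\dots,A\}$ with

$$J(a)-J(a-1)\ge5\epsilon'. \tag{12}$$

*Step 2: the release is correlated with $m$ hidden signs.* Draw $t$, vectors $w_1,\dots,w_m\in W$ and signs $\sigma_1,\dots,\sigma_m$ independently and uniformly. Let $B$ be the multiset of those $w_j$ with $\sigma_j=1$, and release $Z=Q(t,[B])+\eta$. Define
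$$\ell_j(z)=\ln\frac{p_{t+aw_j}(z)}{p_t(z)} .$$
Rule 1, privacy and (11) give $|\ell_j|\le\epsilon'Ak\le k^2/100$. By (2), adding a shift to $z$ changes $\ell_j(z)$ by at most $2\epsilon'$. This last fact is where additivity is used.

Let $B_j$ be $B$ with index $j$ omitted. It has the law of $B^\circ$ and is independent of $(t,w_j,\sigma_j)$. Hence
$$\mathbb E[\ell_j(Z)\mid\sigma_j=-1]=-J(a).$$

Given $\sigma_j=1$, compare $Z$ with $Z'=Q(t+w_j,[B_j])+\eta$, using the same noise. Conditionally on $(t,w_j)$, the variable $Z'$ has PMF $p_{t+w_j}$. Therefore
$$\mathbb E\,\ell_j(Z')=-J(a-1)+J(-1)\ge-J(a-1).$$

The two inputs are adjacent by rule 2 whenever $B$ is admissible, and they are always within distance $3k$. By (9), their expected distance is at most 2. It follows that
$$\mathbb E[\ell_j(Z)\mid\sigma_j=1]\ge-J(a-1)-4\epsilon'.$$

Put $Y(z)=\sum_j\sigma_j\ell_j(z)$. With (12), the two conditional expectations give

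$$\mathbb E\,Y(Z)\ge m\epsilon'/2. \tag{13}$$

*Step 3: privacy forbids this correlation.* Let $Z_0$ be a release on the input $(t,\emptyset)$. The signs are independent of $(t,w_1,\dots,w_m,Z_0)$. Hence, for every $\xi>0$,
$$\mathbb E\,e^{\xi Y(Z_0)}\le\exp\big(\xi^2m(k^2/100)^2/2\big).$$

The inputs $(t,[B])$ and $(t,\emptyset)$ are within distance $k$. Two laws whose log-likelihood ratio is at most $y$ in absolute value have relative entropy at most $y^2/2$ [21]. So the joint law of $(t,w_1,\dots,w_m,\sigma,Z)$ has relative entropy at most $(\epsilon'k)^2/2$ from the corresponding law with $Z_0$.

The variational inequality for relative entropy gives
$$\mathbb E\,Y(Z)\le\inf_{\xi>0}\Big[\frac{(\epsilon'k)^2}{2\xi}+\frac{\xi m}2\Big(\frac{k^2}{100}\Big)^2\Big]=\frac{\epsilon'k^3\sqrt m}{100}.$$
Together with (13), this forces $\sqrt m\le k^3/50$, contradicting $m=k^7$. ∎
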